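# SplitReduce: The Optimal Load of Gradient Aggregation over Trees with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** CodedReduce (CR) aggregates gradients over a tree with fan-in $n$ and $L$ layers. Its computation load is optimal when a fixed number of children of every parent may straggle in the worst case. We determine the optimal load on the same tree when each worker straggles independently with probability $\alpha$, each link carries one gradient-sized vector, and the exact gradient is required. For shallow trees, the optimum over all linear schemes is $\big((1+o(1))\log_{1/\alpha}n\,/\,n\big)^L$. Thus every layer costs a logarithmic factor, although a single such factor keeps all the data connected to the master. For deep trees this compounding slows down. We propose a scheme, SplitReduce (SR), with load $\bar N^{-1}\exp\big((1+o(1))\sqrt{\ln\bar N\ln\ln\bar N}\big)$, where $\bar N=(n(1-\alpha))^L$ is the expected number of leaves connected to the master. We prove that this is optimal, including the constant in the exponent, and we characterize the transition between the two regimes. The lower bounds allow workers to mix coordinates and to adapt their messages to all stragglers below them.

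## I. Introduction

In synchronous distributed gradient descent, a master repeatedly needs the sum of partial gradients computed by many workers. Gradient Coding [1] protects this sum from slow workers, or stragglers, by replicating data. Reisizadeh, Prakash, Pedarsani and Avestimehr [2] relieved the resulting congestion at the master by placing the workers on a tree. In their scheme CR, every parent tolerates any $s$ stragglers among its $n$ children, and the computation load is the smallest possible for this guarantee.

Later work on tree codes treats non-uniform loads [3], delays and partial stragglers [4], and two-layer systems with relays [5]. Gholami et al. [6] characterized the communication–computation trade-off for two layers with prescribed numbers of stragglers.

A separate line of work replaces worst-case stragglers by random ones in the one-layer topology. There, fractional repetition codes need only logarithmic replication [7]. Wang, Liu and Shroff [8] showed that replication $(1+o(1))\log_{1/\alpha}n$ is necessary and sufficient for exact recovery when a random $\alpha$ fraction of $n$ workers straggle. Their lower bound is a coverage argument: with fewer copies, some data point is stored only at stragglers.

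Remark 3 of [2] supports the per-parent guarantee of CR by observing that stragglers in experiments fall randomly over the tree. Its optimality theorem, however, concerns only the worst case. This leaves the following question.

> *How much computation does exact aggregation over a tree require when the stragglers are random?*

We answer this question for linear schemes. The main contribution is a converse showing that coverage is far from sufficient on a tree. A relay that adds up whatever it has received produces a sum over an unpredictable subset of the data, and the rest of the tree cannot use that sum. We prove that no linear encoding avoids this difficulty. For fixed $L$, the necessary replication is $(1+o(1))(\log_{1/\alpha}n)^L$, whereas coverage needs only $O(\log n)$. To our knowledge, no bound beyond coverage was known in this model even for $L=2$.

The second contribution is the scheme SR, which is optimal in deep trees as well. It rests on two ideas. First, when several sub-trees hold the same data, each needs to deliver only a coded fraction of the coordinates. This idea is due to Ye and Abbe [9]. It was combined with fractional repetition by Kadhe, Koyluoglu and Ramchandran [10], and applied over two layers in [6]. Second, we spend the bandwidth saved in this way on forwarding results through several layers without adding them. Forwarding layers need no logarithmic replication of their own, and the forwarding stretches become longer as one descends the tree.

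The converse removes the layers from the bottom up, in the spirit of round elimination [11]. Its one-layer step combines the use of points with disjoint holders, as in [8], with a rank version of the sampling lemma of Karger, Klein and Tarjan [12].

## II. Problem Setup and Background

We first define the problem and then discuss two benchmarks.

### A. Problem Setting

There are $d$ data points, with partial gradients $\mathbf g_1,\dots,\mathbf g_d\in\mathbb R^p$. For $X\subseteq[d]$, let $\mathbf g_X=\sum_{x\in X}\mathbf g_x$. The master wants $\mathbf g_{[d]}$.

As in [2], the master is the root of an $(n,L)$-regular tree. Layer $l$ has $n^l$ workers, for a total of $N=n+\dots+n^L$. A scheme has *load* $r$ if every worker stores at most $rd$ points. The master stores none.

After the data is placed, each worker straggles independently with probability $\alpha$. A straggler sends nothing. Every other worker sends its parent at most $mp$ symbols, where $m\ge1$. The case $m=1$ is the setting of [2].

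We consider *linear* schemes. Each transmitted symbol is a linear combination of the symbols the worker received and the coordinates of its own partial gradients. The coefficients may depend arbitrarily on the set of stragglers among the worker's descendants, and describing this set costs nothing. The master *succeeds* if all coordinates of $\mathbf g_{[d]}$, as linear forms in the partial gradients, lie in the span of the symbols it receives.

Call a worker *connected* if its path to the master, itself included, has no straggler. The connected workers form a branching process with $\mathrm{Bin}(n,1-\alpha)$ offspring. Let $\zeta$ be its survival probability, and put
$$\mu=n(1-\alpha),\qquad \ell=\ln\mu,\qquad \bar N=\mu^L .$$
Throughout, $\alpha,\gamma\in(0,1)$ are fixed and $\mu>1$. Since $n$ is an integer, $\ell$ and $\zeta$ are bounded below by positive constants. Also $\zeta\to1$ as $n\to\infty$.

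A scheme is *reliable* if it succeeds with probability at least $\gamma\zeta$. The factor $\zeta$ accounts for the master being cut off from almost all workers when $n$ is bounded. Let $r^*$ be the infimum of the loads of reliable schemes over all $d$ and $p$, and define the optimal *overhead*
$$R^*=r^*\bar N .$$

### B. CodedReduce

With $s$ stragglers per parent, CR has load
$$r_{\rm CR}=\Big(\sum_{l=1}^L\big(\tfrac{n}{s+1}\big)^l\Big)^{-1}$$
[2, Theorem 1]. Its master waits for $n-s$ children, so under random stragglers it needs $s\ge(\alpha-o(1))n$. For fixed $L$, every worker therefore processes a constant fraction of the data, however large $n$ is.

### C. The Coverage Benchmark

Success requires every point to be stored at a connected worker. Taking expectations gives $R^*=\Omega(1)$.

In the other direction, partition the data into a small multiple of $\bar N/\ln\bar N$ blocks and give each leaf a random block. All blocks are then covered with the required probability (Lemma 1 with one window and $m=N$). If every worker knew all stragglers in the tree, the workers could select one connected copy of each block and add these up, using one vector per link. Overhead $O(\ln\bar N)$ would then suffice.

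**Remark 1.** Without such global knowledge, the overhead depends strongly on the message size. Table I summarizes two consequences of Theorems 1 and 2.

**Table I.** Optimal overhead $R^*$ under random stragglers.

| Regime | Unrestricted messages | One vector per link |
|---|---|---|
| $L$ fixed, $n\to\infty$ | $\Theta(\ln\bar N)$ | $\Theta\big((\ln\bar N)^L\big)$ |
| $n$ fixed, $L\to\infty$ | $O(\ln\bar N)$ | $\exp\big((1+o(1))\sqrt{\ln\bar N\ln\ln\bar N}\big)$ |

## III. Proposed SplitReduce Scheme

In this section we describe SR, illustrate it, and state its guarantees together with the matching lower bounds.

### A. Description of SR Scheme

The parameters are a splitting factor $q\ge1$, *cut layers* $0=l_0<l_1<\dots<l_J\le L$, and positive integers $b_1,\dots,b_J$. *Window* $j$ consists of layers $l_{j-1}+1,\dots,l_j$ and has length $w_j=l_j-l_{j-1}$. We take $p$ divisible by $q^J$ and $d$ divisible by $b_1\cdots b_J$.

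A *task* is a pair $(X,G)$, where $X\subseteq[d]$ and $G$ is a matrix with $p$ columns. Its *result* is $G\mathbf g_X$.

**SR.Allocate:**

1. The master has the task $([d],\mathrm{Id})$.
2. Let node $v$ in layer $l_{j-1}$ have the task $(X,G)$. Partition $X$ into equal parts $X_1,\dots,X_{b_j}$, and split $G$ into equal row blocks $G_0,\dots,G_{q-1}$.
3. Give each descendant $u$ of $v$ in layer $l_j$ a *label* $i(u)\in[b_j]$ and a scalar $\theta_u$, with all scalars distinct. Its task is $\big(X_{i(u)},\sum_{h=0}^{q-1}\theta_u^hG_h\big)$, whose result has $p/q^j$ symbols.
4. Each node in layer $l_J$ stores the points of its task. The load is $1/(b_1\cdots b_J)$.

**SR.Execute** (performed by non-stragglers):

1. Nodes in layer $l_J$ compute and send their results. These nodes are called *complete*.
2. A node strictly between layers $l_{j-1}$ and $l_j$ forwards the results it receives. If there are more than $\lfloor mq^j\rfloor$, it forwards the first $\lfloor mq^j\rfloor$ in a fixed order of the nodes.
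3. A node in layer $l_{j-1}$ is *complete* if it receives at least $q$ results of every label. It then obtains every $G\mathbf g_{X_i}$ by polynomial interpolation and sends their sum $G\mathbf g_X$. An incomplete node sends nothing.

The master succeeds whenever it is complete.

### B. An Example for SR

Take $(n,L)=(4,3)$, $m=1$ and $q=2$, with cut layers $1$ and $3$ and $(b_1,b_2)=(1,4)$. Write $\mathbf g_{[d]}=(\mathbf g',\mathbf g'')$ as two halves. A node $v$ in layer 1 must deliver $\mathbf g'+\theta_v\mathbf g''$, and any two such results give the master the gradient.

The sixteen leaves below $v$ are assigned to four quarters of the data, four leaves per quarter. The coordinates are split again, so each leaf sends $p/4$ symbols. Node $v$ needs two leaves for each quarter.

A node in layer 2 can now forward the results of all four of its children within one vector. Since it adds nothing, the loss of one leaf does not spoil the rest of its message.

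### C. Theoretical Guarantees of SR

**Shallow trees.** The first theorem includes the asymptotic regime of [2], in which $L$ is fixed and $n$ grows. The proof is in Appendix C.

**Theorem 1.** Let $n\to\infty$.

(a) If $m=1$ and $L=o(\ln n/\ln\ln n)$, then
$$r^*=\left(\frac{(1+o(1))\log_{1/\alpha}n}{n}\right)^{L}.$$

(b) If $L$ and $\tau\ge0$ are fixed and $m=n^\tau$, then
$$r^*=\Theta\left(\frac{(\ln n)^{\lceil L/(\lfloor\tau\rfloor+1)\rceil}}{N}\right).$$

**Remark 2.** Part (a) is attained with $q=1$, where SR simply runs the fractional repetition code of [1] at every parent. Its content is that nothing linear does better. Part (b) shows that even $n^{0.99}$ vectors per link save only a constant factor. Among powers of $n$, the smallest message size that attains the coverage benchmark is $n^{L-1}$, which is enough to forward a vector from every leaf.

**Deep trees.** Each window of SR costs a factor of about $q$ in load, and window $j$ can have length about $\lceil j\ln q/\ell\rceil$. The next theorem shows that the resulting overhead is optimal for all trees of growing depth. The proof is in Appendix D.

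**Theorem 2.** Let $m=1$ and $L\to\infty$, with $n=n(L)$ arbitrary subject to $\mu>1$. Put $\kappa=\ell+\sqrt{L\ell}$ and $\lambda=\ln\kappa$, and define $\Psi>0$ by
$$\int_0^\Psi\lceil z/\ell\rceil\,dz=L\lambda. \tag{1}$$
Then $\ln R^*=(1+o(1))\Psi$. In particular, if $L\ln L/\ln n\to\infty$, for instance if $n$ is fixed, then
$$r^*=\frac1{\bar N}\exp\Big((1+o(1))\sqrt{\ln\bar N\,\ln\ln\bar N}\Big). \tag{2}$$

**Remark 3.** We have $\Psi=L\lambda$ exactly when $L\lambda\le\ell$. Hence each layer costs a factor $(\ln n)^{1+o(1)}$ until the depth reaches about $\ln n/\ln\ln n$. At that depth the accumulated replication is about $n$, and forwarding becomes possible.

**Remark 4.** Both converses are strong: below the stated loads, the success probability tends to zero. They hold over every field and for all $d$ and $p$. The scheme for Theorem 2 splits the gradient into at most $e^{(1+o(1))\Psi}$ pieces, which is $\bar N^{o(1)}$ in the setting of (2).

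## IV. Conclusion

We determined the load needed for exact linear gradient aggregation over a regular tree with independent stragglers. In shallow trees, each layer costs a logarithmic factor. In deep trees, replication near the master frees bandwidth further down, and SR uses it optimally.

The results are asymptotic, and we have not studied numerical conditioning or performance on real clusters. Two questions remain open here. One is whether the converse extends to non-linear messages. The other is the optimal load of deep trees when the gradient cannot be split, that is, when $p=1$.

## Appendix A: Reliability of SR

Let $Z_w$ be the size of generation $w$ of the branching process in Section II-A. We use two standard facts [13, Chapter I]. First, $\mathrm{Var}(Z_w/\mu^w)\le\alpha/(\mu-1)$. Second, for fixed $n$, the ratio $Z_w/\mu^w$ converges almost surely to a limit that is positive with probability $\zeta$.

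Call window $j$ *congested* if $\mu^{w_j-1}>\lfloor mq^j\rfloor$.

**Lemma 1.** Consider a sequence of instances in which $n$ is constant or tends to infinity. There is $c\in(0,1]$, depending only on $\alpha$, $\gamma$ and, in the first case, $n$, with the following property. If $q\to\infty$ and
$$8\ell w_j\le q\le c\mu^{w_j}/2\quad\text{for all }j, \tag{3}$$
then eventually the $b_j$ and the labels can be chosen so that SR is reliable and has load at most
$$(4q/c)^J\,\mu^{-l_J}\prod_{j\text{ congested}}\mu^{w_j}.$$

*Proof.* Take $b_j=1$ in congested windows. In the others, take $b_j=\lfloor c\mu^{w_j}/(2q)\rfloor\ge c\mu^{w_j}/(4q)$. This gives the stated load. Choose all labels independently and uniformly.

Completeness of a node depends only on stragglers and labels strictly below it. So the nodes of layer $l_j$ are complete independently, with a common probability $\rho_j$, and $\rho_J=1$. We show that $\rho_j\ge\gamma\zeta$ implies $\rho_{j-1}\ge\gamma\zeta$.

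Fix $v$ in layer $l_{j-1}$ and write $w=w_j$. For a child $y$ of $v$, let $\xi_y$ count the complete nodes of layer $l_j$ in the sub-tree of $y$ whose path to $y$, both ends included, has no straggler. Exactly $\min\{\xi_y,\lfloor mq^j\rfloor\}$ results reach $v$ through $y$. We claim that, for a suitable $c$,
$$\mathbb P\Big[\sum_y\min\{\xi_y,\mu^{w-1}\}\ge c\mu^w\Big]\ge\frac{1+\gamma}2\,\zeta. \tag{4}$$

Suppose $n$ is constant. Then (3) forces $w\to\infty$, uniformly in $j$. For some $c_1>0$, we eventually have $\mathbb P[Z_w\ge c_1\mu^w]\ge(2+\gamma)\zeta/3$. The sum $\sum_y\xi_y$ has law $\mathrm{Bin}(Z_w,\rho_j)$. Given $Z_w\ge c_1\mu^w$, it is at least $c_1\gamma\zeta\mu^w/2$ with probability $1-o(1)$. The sum in (4) is at least $\min\{\sum_y\xi_y,\mu^{w-1}\}$, so (4) follows.

Suppose $n\to\infty$. The $n$ variables $\xi_y$ are independent, with $\mathbb E\xi_y=(1-\alpha)\rho_j\mu^{w-1}$ and $\mathbb E\xi_y^2\le\mathbb EZ_{w-1}^2\le2\mu^{2(w-1)}$. By the Paley–Zygmund inequality, each is at least half its mean with probability bounded away from zero. A constant fraction of them therefore are, with probability $1-o(1)$. This gives (4) again.

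Now assume the event in (4). In a congested window, $v$ receives at least $\min\{\sum_y\xi_y,\lfloor mq^j\rfloor\}\ge q$ results and is complete. In any other window it receives at least $2qb_j$ results. Their labels are independent of which results arrive. By the Chernoff bound, some label occurs fewer than $q$ times with probability at most
$$\mu^we^{-q/4}\le e^{-q/8}\le(1-\gamma)\zeta/2.$$
Thus $\rho_{j-1}\ge\gamma\zeta$. By induction $\rho_0\ge\gamma\zeta$, and averaging gives a fixed choice of labels that is reliable. ∎

## Appendix B: Layer Elimination

### Placements and codes

A *placement* $P$ of depth $J$ consists of a finite rooted tree with no node deeper than $J$, a finite set $X$ of points, and a set $D_u\subseteq X$ for each node $u$ at depth $J$. Shallower nodes store nothing and may be childless. Each membership $x\in D_u$ is a *copy* of $x$. We write $P_v$ for the placement rooted at $v$, and $P|Y$ for the restriction to the points in $Y$. Non-root nodes straggle independently with probability $\alpha$.

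A *code* for $P$ consists of vector spaces $F_x$ of dimension at most $p$, and a subspace $M_v\subseteq\bigoplus_xF_x$ for each node $v$. Write $F_A=\bigoplus_{x\in A}F_x$ and $\operatorname{rk}V=(\dim V)/p$. We require the following:

- $M_v$ is a function of the stragglers strictly below $v$.
- $M_u\subseteq F_{D_u}$ if $u$ has depth $J$.
- For every other node, $M_v\subseteq\sum_yM_y$, where $y$ ranges over the non-straggling children of $v$.
- $\operatorname{rk}M_v\le m$ if $v$ is not the root.

Thus $M_v$ describes what $v$ *would* send. It is defined whether or not $v$ itself straggles.

Let $\pi_x$ be the projection onto $F_x$, and define the *weight* $\|V\|=\sum_x\operatorname{rk}\pi_xV$. Put
$$\Phi(P,K)=\sup\ \mathbb E\,\|W\cap M_{\rm root}\|,$$
where the supremum is over all $p$, all codes, and all deterministic subspaces $W$ with $\operatorname{rk}W\le K$.

Projecting a code for $P$ onto $F_Y$ gives a code for $P|Y$. The projection of an intersection lies in the intersection of the projections. Hence
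$$\mathbb E\sum_{x\in Y}\operatorname{rk}\pi_x(W\cap M_{\rm root})\le\Phi(P|Y,\operatorname{rk}W). \tag{5}$$

### From a scheme to a placement

Take any linear scheme and any cut layers $0=l_0<\dots<l_J\le L$. Condition on the stragglers in all other layers, and delete those stragglers together with their descendants. The remaining nodes in cut layers form a tree with depths $0,\dots,J$. Let each of its nodes in layer $l_J$ store all points held by remaining workers in its sub-tree. Call this placement $P$.

Let $Y$ be any nonempty set of points that are not stored by any remaining worker above layer $l_J$. Then
$$\mathbb P[\text{success}\mid\text{conditioning}]\le\Phi(P|Y,1)/|Y|. \tag{6}$$
To see this, identify each symbol with its coefficient vector and keep only the coordinates belonging to $Y$. Let $M_v$ be the span of the symbols $v$ would send, or of those it receives if $v$ is the master. This is a code for $P|Y$. The coordinates of the total gradient span a space $W$ with $\operatorname{rk}W=1$ and $\|W\|=|Y|$. Success implies $W\subseteq M_{\rm root}$, which gives (6).

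### One layer

**Lemma 2.** Let $P$ have depth 1. Suppose every point has fewer than $k$ copies and every node stores at most $\Delta$ points. Then $\Phi(P,K)\le k\alpha^{-k}\Delta K$.

*Proof.* Points without copies contribute no weight, so we may ignore them and assume $\Delta\ge1$. Each point shares a holder with at most $(k-1)(\Delta-1)$ others. Greedy coloring partitions the points into at most $k\Delta$ classes, such that points in one class have disjoint sets of holders.

Consider a class $x_1,x_2,\dots$. Call a point *lost* if all its holders straggle. Points of the class are lost independently, each with probability at least $\alpha^k$. Set $W_0=W$. Let $W_i=W_{i-1}\cap\ker\pi_{x_i}$ if $x_i$ is lost, and $W_i=W_{i-1}$ otherwise.

Since $M_{\rm root}$ vanishes at lost points, $W\cap M_{\rm root}\subseteq W_i$ for every $i$. The loss of $x_i$ is independent of $W_{i-1}$, so
$$\mathbb E[\operatorname{rk}W_{i-1}-\operatorname{rk}W_i]\ge\alpha^k\,\mathbb E\operatorname{rk}\pi_{x_i}W_{i-1}\ge\alpha^k\,\mathbb E\operatorname{rk}\pi_{x_i}(W\cap M_{\rm root}).$$
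The left sides sum to at most $K$. Each class therefore contributes at most $\alpha^{-k}K$. ∎

### Cutting the tree

Let $1\le j<J$. The *contraction* of $P$ at depth $j$ with threshold $h$ is the placement $P'$ of depth $j$ in which each node $v$ at depth $j$ stores
$$H_v=\{x:\ x\text{ has at least }h\text{ copies in }P_v\}.$$

**Lemma 3.** Suppose every point has at most $C$ copies in $P$, and there are $\nu$ nodes at depth $j$. Suppose that, for some $a,a'\ge0$, each such node $v$ satisfies
$$\Phi\big(P_v|(X\setminus H_v),K'\big)\le aK'+a'\quad\text{for all }K'\ge0 .$$
Then
$$\Phi(P,K)\le\Phi(P',K)+aC(K+m\nu)+a'\nu .$$

*Proof.* Fix a code and a space $W$ with $\operatorname{rk}W\le K$. Below, $v$ and $v'$ range over all nodes at depth $j$, whether or not they straggle. Let $A_v$ be the set of points with a copy in $P_v$, and define
$$U=W+\sum_vM_v,\qquad W_v=\Big(W+\sum_{v'\ne v}M_{v'}\Big)\cap F_{A_v},\qquad V_v=W_v\cap M_v .$$
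These spaces depend only on the straggler pattern $\omega$ at depths greater than $j$. Moreover, $W_v$ is independent of the stragglers below $v$.

*Step 1: the spaces $W_v$ are small on average.* Choose a basis of each $F_x$. Then choose $\dim U$ coordinates such that restriction to them is injective on $U$. Since $W_v\subseteq U\cap F_{A_v}$, its dimension is at most the number of chosen coordinates belonging to points of $A_v$. Each point lies in at most $C$ of the sets $A_v$. Therefore
$$\sum_v\operatorname{rk}W_v\le C\operatorname{rk}U\le C(K+m\nu).$$

*Step 2: $V_v$ has little weight outside $H_v$.* Put $S_x=\sum_{v:\,x\notin H_v}\pi_xV_v$. Condition on $W_v$ and apply (5) to $P_v$. Summing over $v$ gives
$$\mathbb E\sum_x\operatorname{rk}S_x\le\sum_v\big(a\,\mathbb E\operatorname{rk}W_v+a'\big)\le aC(K+m\nu)+a'\nu. \tag{7}$$

*Step 3: only the spaces $V_v$ matter for decoding.* Put $M'_v=V_v$ at depth $j$. For shallower nodes $y$, define recursively $M'_y=M_y\cap\sum_{y'}M'_{y'}$, where $y'$ ranges over the non-straggling children of $y$. We claim that
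$$W\cap M_{\rm root}\subseteq M'_{\rm root}.$$

Take $z\in W\cap M_{\rm root}$. Starting from $z_{\rm root}=z$ and moving down to depth $j$, write each $z_y$ as a sum of vectors $z_{y'}\in M_{y'}$ over the children of $y$. Assign zero to stragglers and their descendants. Then $z=\sum_vz_v$. For each $v$, we have $z_v\in M_v\subseteq F_{A_v}$ and $z_v=z-\sum_{v'\ne v}z_{v'}$. Hence $z_v\in V_v$. Moving back up gives $z_y\in M'_y$ for every $y$, which proves the claim.

*Step 4: pass to a quotient.* Fix $\omega$, so that all $V_v$ and $S_x$ are deterministic. The stragglers at depths at most $j$ keep their original distribution. Let $\phi$ be the quotient map onto $\bigoplus_xF_x/S_x$. The space $\phi V_v$ vanishes outside $H_v$, so the spaces $\phi M'_y$ form a code for $P'$. By Step 3,
$$\|W\cap M_{\rm root}\|\le\|\phi W\cap\phi M'_{\rm root}\|+\sum_x\operatorname{rk}S_x .$$
Given $\omega$, the first term on the right has expectation at most $\Phi(P',K)$. Averaging over $\omega$ and using (7) completes the proof. ∎

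### Many layers

Let $n_1,\dots,n_J,B\ge1$. A placement is *$(n_1,\dots,n_J;B,\sigma)$-bounded* if every node $v$, at any depth $i\ge0$, satisfies two conditions:

- It has at most $Bn_{i+1}\cdots n_j$ descendants at each depth $j>i$.
- The total number of copies in $P_v$ is at most $\sigma/(n_1\cdots n_i)$.

In that case $P_v$ is $(n_{i+1},\dots,n_J;B,\sigma/(n_1\cdots n_i))$-bounded. Restricting the set of points preserves boundedness. Contraction with threshold $h$ replaces $\sigma$ by $\sigma/h$ and divides the number of copies of each point by at least $h$.

Fix an integer $k\ge2$ and put $Q_J=Jk^{J+1}\alpha^{-k}$.

**Lemma 4.** Let $P$ be $(n_1,\dots,n_J;B,\sigma)$-bounded, and let every point have fewer than $k^J$ copies. Then
$$\Phi(P,K)\le Q_J\,\sigma\left(\frac K{n_1}+\frac{Bm}{\min_{j\ge2}n_j}\right),$$
where the second term is absent if $J=1$.

*Proof.* Let $P^J=P$, and let $P^{j-1}$ be the contraction of $P^j$ at depth $j-1$ with threshold $k$. In $P^j$, every point has fewer than $k^j$ copies, and every node stores at most
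$$\Delta_j=\sigma k^{j-J}/(n_1\cdots n_j)$$
points. For $j\ge2$, Lemma 2 lets us apply Lemma 3 with $a=k\alpha^{-k}\Delta_j$, $a'=0$, $C=k^j$ and $\nu\le Bn_1\cdots n_{j-1}$. This gives
$$\Phi(P^j,K)\le\Phi(P^{j-1},K)+k^{J+1}\alpha^{-k}\sigma\left(\frac K{n_1}+\frac{Bm}{n_j}\right).$$
Finally, $\Phi(P^1,K)\le k\alpha^{-k}\Delta_1K$ by Lemma 2. Adding these inequalities proves the lemma. ∎

Lemma 4 suffices for Theorem 1. To obtain the sharp constant in Theorem 2, we also eliminate $t$ depths at a time, with Lemma 4 in the role of Lemma 2.

**Lemma 5.** Under the hypotheses of Lemma 4, let $m=1$ and $J=It$ with $t\ge2$. Put $f_i=n_{(i-1)t+1}$ and $f'_i=\min\{n_j:(i-1)t+2\le j\le it\}$. Then
$$\Phi(P,1)\le2Q_tB^2\,\frac{\sigma}{k^J}\sum_{i=1}^I\left(\frac{k^{2it}}{f_i}+\frac{k^{it}}{f'_i}\right).$$

*Proof.* Let $P^I=P$, and let $P^{i-1}$ be the contraction of $P^i$ at depth $(i-1)t$ with threshold $k^t$. Then $P^i$ has storage parameter $\sigma_i=\sigma k^{it-J}$ and fewer than $k^{it}$ copies of each point.

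For $i\ge2$, put $\Pi=n_1\cdots n_{(i-1)t}$. By Lemma 4, the hypothesis of Lemma 3 holds with
$$a=\frac{Q_t\sigma_i}{\Pi f_i},\qquad a'=\frac{Q_t\sigma_iB}{\Pi f'_i},\qquad C=k^{it},\qquad\nu\le B\Pi .$$
Since $1+\nu\le2B\Pi$, we obtain
$$\Phi(P^i,1)\le\Phi(P^{i-1},1)+2Q_tB^2\sigma_i\left(\frac{k^{it}}{f_i}+\frac1{f'_i}\right).$$
By Lemma 4, $\Phi(P^1,1)$ is at most the last term with $i=1$. Summing over $i$ proves the lemma. ∎

## Appendix C: Proof of Theorem 1

**Achievability of (a).** Fix $\varepsilon>0$ and let $k=\lceil(1+\varepsilon)\log_{1/\alpha}n\rceil$. Run SR with $q=1$, every layer a cut layer, and $b_j=\lfloor n/k\rfloor$. Give each label to at least $k$ children of each parent.

Suppose the nodes of one layer are incomplete with probability at most $n^{-\varepsilon/2}$, as the leaves are. A parent is then incomplete with probability at most
$$n(\alpha+n^{-\varepsilon/2})^k\le n^{-\varepsilon}\exp(kn^{-\varepsilon/2}/\alpha)\le n^{-\varepsilon/2}$$
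for large $n$. By induction, the scheme is reliable with load $\lfloor n/k\rfloor^{-L}$.

**Optimality of (a).** Fix $\varepsilon\in(0,1)$ and let $k=\lfloor(1-\varepsilon)\log_{1/\alpha}n\rfloor$. The assumption on $L$ gives $k^L=n^{o(1)}$. Take any scheme with $r\le(1-\varepsilon)(k/n)^L$ and make every layer a cut layer. The resulting placement is $(n,\dots,n;1,\sigma)$-bounded with $\sigma=(1-\varepsilon)k^Ld$.

At most $(1-\varepsilon)d$ points have $k^L$ or more copies. At most $2rdn^{L-1}=o(d)$ points are stored above the leaves. The set $Y$ of all other points has size at least $\varepsilon d/2$ for large $n$. Lemma 4 gives
$$\Phi(P|Y,1)\le2Lk^{2L+1}\alpha^{-k}d/n\le d\,n^{-\varepsilon+o(1)}.$$
By (6), the success probability tends to zero. Since $\varepsilon$ was arbitrary in both directions, (a) follows.

**Achievability of (b).** Put $w=\lfloor\tau\rfloor+1$ and $J=\lceil L/w\rceil$. Divide the layers into $J$ windows of length at most $w$, and take $q=\lceil8w\ell\rceil$. No window is congested, and (3) holds for large $n$. Lemma 1 gives load $O((\ln n)^J/N)$.

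**Optimality of (b).** Note that $0<w-\tau\le1$. Let $k=\lfloor\frac{w-\tau}2\log_{1/\alpha}n\rfloor$ and take any scheme with $r\le k^J/(4n^L)$. Use the cut layers $l_j=1+(j-1)w\le L$ for $1\le j\le J$.

The sub-tree of a node in layer $l$ has at most $2n^{L-l}$ nodes. So for every conditioning, the placement is $(n,n^w,\dots,n^w;1,k^Jd/2)$-bounded. At most $d/2$ points have $k^J$ or more copies, and $o(d)$ points are stored above layer $l_J$. For the set $Y$ of all other points, Lemma 4 gives
$$\Phi(P|Y,1)\le Q_Jk^Jd\,(n^{-1}+n^{\tau-w})\le d\,n^{-(w-\tau)/2+o(1)}.$$
By (6), the success probability tends to zero. ∎

## Appendix D: Proof of Theorem 2

We begin with estimates on $\Psi$. Since $z/\ell\le\lceil z/\ell\rceil\le1+z/\ell$, equation (1) gives
$$\frac{\Psi^2}{2\ell}\le L\lambda\le\Psi+\frac{\Psi^2}{2\ell}. \tag{8}$$
Hence
$$\min\{L\lambda/2,\sqrt{L\ell\lambda}\}\le\Psi\le\kappa\sqrt{2\lambda}. \tag{9}$$
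Eventually $\frac12\ln(L\ell)\le\lambda\le\ln(2L\ell)$. Therefore $\lambda\to\infty$ and, by (9), $\Psi/\lambda\to\infty$.

**Achievability.** By passing to subsequences, we may assume that $n$ is constant or tends to infinity. Take $q=\lceil\kappa\lambda\rceil$. Starting at the master, use windows of lengths
$$w_j=\lceil\max\{j,2\}\lambda/\ell\rceil,$$
truncating the last one at layer $L$. Discard the truncated window if its length $w$ satisfies $\mu^w<\kappa^2$. Every retained window then has $\mu^{w_j}\ge\kappa^2$, and $\mu^{L-l_J}\le\kappa^2$.

Before truncation, $w_j\ge\lambda^{-1}\int_{(j-1)\lambda}^{j\lambda}\lceil z/\ell\rceil dz$. So (1) gives $J\le\lceil\Psi/\lambda\rceil$. By (9),
$$\ell w_j\le\Psi+2\lambda+\ell=O(\kappa\sqrt\lambda).$$
Thus (3) holds eventually.

For $j\ge2$ we have $\mu^{w_j-1}\le\kappa^j\le q^j$, so window $j$ is not congested. If the first window is congested, then $w_1\ge2$ and $\mu^{w_1}\le\mu^{2(w_1-1)}\le\kappa^4$. Lemma 1 now gives
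$$\ln R^*\le\lceil\Psi/\lambda\rceil\ln(4q/c)+6\lambda=(1+o(1))\Psi .$$

**Optimality.** By passing to subsequences, we may assume that $L\lambda/\ell$ either tends to zero or is bounded away from zero.

In the first case $n\to\infty$, $\lambda\sim\ln\ln n$, $L=o(\ln n/\ln\ln n)$ and $\Psi=L\lambda$. Theorem 1(a) gives $\ln R^*=L(\ln\ln n+O(1))\sim\Psi$.

In the second case, (9) gives $\Psi=\Omega(\sqrt{L\ell\lambda})=\Omega(\kappa)$. Fix $\varepsilon\in(0,1/4)$ and take any scheme with
$$r\mu^L\le e^{(1-4\varepsilon)\Psi}. \tag{10}$$
We show that its success probability tends to zero.

*Step 1: parameters.* Put
$$k=\lfloor\kappa/\lambda\rfloor,\qquad t=\big\lfloor\sqrt{\Psi/\lambda}\big\rfloor,\qquad I=\Big\lfloor\frac{(1-3\varepsilon)\Psi}{t\lambda}\Big\rfloor,\qquad J=It .$$
Then $k=o(\Psi)$ and $\ln k\sim\lambda$. Also $J=o(\Psi)$, and both $t$ and $I$ are $o(\Psi/\lambda)$. Consequently,
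$$k^J=e^{(1-3\varepsilon+o(1))\Psi},\qquad Q_t\,I\,\kappa^t=e^{o(\Psi)}. \tag{11}$$

*Step 2: cut layers.* Let $w^+=\lceil3\Psi/\ell\rceil$. For $1\le j\le J$, put
$$w_j=\begin{cases}w^+,&j\equiv1\pmod t,\\ \lceil(j\lambda+\varepsilon\Psi)/\ell\rceil,&\text{otherwise},\end{cases}$$
and let $l_j=w_1+\dots+w_j$. We check that these layers fit in the tree.

Eventually $(J+1)\lambda+\varepsilon\Psi\le(1-\varepsilon)\Psi$. The integrand in (1) is non-decreasing, so the lengths of the second kind sum to at most
$$\frac1\lambda\int_0^{(1-\varepsilon)\Psi}\lceil z/\ell\rceil\,dz\le(1-\varepsilon)L .$$
Moreover, $L\lambda\ge\frac\Psi2\lceil\frac\Psi{2\ell}\rceil\ge\Psi w^+/12$, so $(I+1)w^+=o(L)$. Hence $l_J+w^+\le L$ eventually.

*Step 3: the remaining tree is bounded.* Delete the stragglers outside the cut layers together with their descendants, as in Appendix B. Put $\mu_l=n$ for cut layers and $\mu_l=\mu$ for the others.

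Fix a node in layer $l$, and let $T_i$ count its remaining descendants at distance $i$, so that $T_0\le1$. Given $T_{i-1}$, the variable $T_i$ is binomial with mean $\mu_{l+i}T_{i-1}$. Hence, for $z>0$,
$$\mathbb E[e^{zT_i}\mid T_{i-1}]\le\exp\big(\mu_{l+i}T_{i-1}(e^z-1)\big).$$
Let $s_0=1$ and $s_i=\mu_{l+i}s_{i-1}+1$. The inequality $e^{1/s}-1\le1/(s-1)$ for $s>1$ gives
$$\mathbb Ee^{T_i/s_i}\le\mathbb Ee^{T_{i-1}/s_{i-1}}\le\dots\le e .$$
Also $s_i\le\frac\mu{\mu-1}\mu_{l+1}\cdots\mu_{l+i}$. With $B=\frac{3\mu}{\mu-1}\ln N$, Markov's inequality yields
$$\mathbb P[T_i>B\mu_{l+1}\cdots\mu_{l+i}]\le eN^{-3}.$$
By a union bound, with probability $1-o(1)$ none of these events occurs, for any node and any $i$. Fix such a conditioning.

The placement $P$ is then $(n_1,\dots,n_J;B,\sigma)$-bounded, where
$$n_j=\frac{\mu^{w_j}}{1-\alpha},\qquad\sigma=rd\,LB\,n_1\cdots n_J\,\mu^{L-l_J}=d\,LB\,(1-\alpha)^{-J}\,r\mu^L .$$
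Here the factor $L$ bounds the number of layers from $l_J$ to $L$. Since $\ln(LB)=O(\lambda)=o(\Psi)$, relations (10) and (11) give $\sigma=o(k^Jd)$.

*Step 4: elimination.* At most $\sigma/k^J=o(d)$ points have $k^J$ or more copies. The remaining workers above layer $l_J$ store at most
$$rd\,LB\,n_1\cdots n_J\le\sigma\mu^{-w^+}\le\sigma e^{-3\Psi}=o(d)$$
points. Let $Y$ consist of all other points, so that $|Y|=(1-o(1))d$.

In Lemma 5 we have $f_i\ge e^{3\Psi}$ and $f'_i\ge\kappa^{(i-1)t}e^{\varepsilon\Psi}$, while $k^{it}\le\kappa^{it}\le e^\Psi$. Therefore, by (11),
$$\Phi(P|Y,1)\le2Q_tB^2\,\frac\sigma{k^J}\,I\left(e^{-\Psi}+\kappa^te^{-\varepsilon\Psi}\right)=o(d).$$
This bound is uniform over the conditionings retained in Step 3. By (6), the success probability tends to zero. Since $\varepsilon$ was arbitrary, $\ln R^*\ge(1-o(1))\Psi$.

**Derivation of (2).** Suppose $L\ln L/\ln n\to\infty$. Then $L\lambda/\ell\to\infty$, so (8) gives $\Psi/\ell\to\infty$ and $\Psi^2\sim2L\ell\lambda$. Also $\kappa=\sqrt{L\ell}\,(1+\sqrt{\ell/L})$ with $\ell/L=o(\ln L)$, so $\lambda\sim\frac12\ln(L\ell)$. As $L\ell=\ln\bar N$, we conclude that $\Psi^2\sim\ln\bar N\,\ln\ln\bar N$. ∎
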